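# Entropy production of nested communities in multipartite processes, without data processing

Claude

*Autonomous unpublished manuscript*

**Abstract.** I give a short proof of Wolpert's decomposition of the entropy production rate of a multipartite process into three non-negative terms. Splitting one logarithm produces the decomposition. The same step exhibits its information-theoretic term as a flux-weighted sum of relative entropies, so the sign of that term is immediate. The proof needs no auxiliary process, small-time limit or data-processing inequality. It allows arbitrary driving and vanishing rates or probabilities, and it shows exactly when the resulting lower bound is strictly positive.

*Introduction.—* The dissipation of a composite system depends on which of its parts can respond to which others. For two parts, this dependence has been analyzed in terms of information flow and learning rates [1–3]. For arbitrarily many, Wolpert [4] considered "communities", sets of subsystems whose rates ignore everything outside the set. His main result splits the entropy production (EP) rate of a community into three non-negative terms, relative to any smaller community inside it.

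The proof in [4] has three stages, its Appendices B–D. A lemma rewrites the entropy flow on several state spaces. A separate argument fixes the sign of the information-theoretic term: it constructs the two-time distribution of a counterfactual process, expands a conditional entropy in two ways, applies the data-processing inequality, and lets the time step vanish. A final calculation assembles the identity.

Related results rest on the same tool. Horowitz [5] had earlier obtained an analogous splitting for diffusions, taking the sign from the monotonicity of relative entropy under Markov evolution. A later review [6] obtains the weaker statement that a community dissipates no more than the whole system, from data processing or from a fluctuation theorem.

In this paper I get the identity and the signs from one calculation at a single instant. Its closest antecedent is Esposito's decomposition of EP under coarse-graining [7], written out for bipartite systems by Diana and Esposito [8]. The idea of splitting the logarithm of a flux ratio into marginal and conditional parts comes from there. Their conditional part compares forward and backward "jump fractions", and in general it is not an entropy derivative. The point here is that for a community, normalization of the rate matrix turns it into exactly the derivative that appears in [4]. None of the cited results is assumed below.

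*Communities and their EP rates.—* I use the setting of [4]. There is a finite set $\mathcal N$ of subsystems with finite state spaces $X_i$, and $X_A$ is the joint state space of $A\subseteq\mathcal N$. The joint distribution obeys

$$
\frac{dp_x}{dt}=\sum_{i\in\mathcal N}\sum_{x'}K^{x'}_x(i)\,p_{x'} . \tag{1}
$$

For $x\neq x'$, the rate $K^{x'}_x(i)\ge 0$ of the jump $x'\to x$ vanishes unless the two states differ only in subsystem $i$. The diagonal is fixed by normalization, $\sum_xK^{x'}_x(i)=0$. Set $K(A):=\sum_{i\in A}K(i)$. Everything may depend on time, but I fix one instant and suppress it.

A set $\omega\subseteq\mathcal N$ is a **community** if the rates of every $i\in\omega$ are independent of the subsystems outside $\omega$. For any $A\subseteq\omega$, we can then regard $K(A)$ as a rate matrix on $X_\omega$. Its EP rate there is

$$
\dot\sigma_{A;\omega}:=\sum_{\substack{x,x'\in X_\omega\\ x\ne x'}}K^{x'}_x(A)\,p_{x'}\ln\frac{K^{x'}_x(A)\,p_{x'}}{K^{x}_{x'}(A)\,p_{x}}, \tag{2}
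$$

where $p$ denotes the marginal on $X_\omega$. The **local EP rate** of $\omega$ is $\dot\sigma^\omega:=\dot\sigma_{\omega;\omega}$. These are Eqs. (14) and (11) of [4], with the angle brackets dropped.

The local EP rate has the usual thermodynamic meaning. Summing Eq. (1) over the states outside $\omega$ annihilates each $K(j)$ with $j\notin\omega$, so the marginal evolves under $K(\omega)$. Hence the ratio of probabilities in $\dot\sigma^\omega$ contributes the rate of change of the entropy of $X_\omega$, and the ratio of rates contributes the entropy flow.

Now let $\omega'\subset\omega$ be two communities. The partial derivative of the conditional entropy $S^{X_\omega|X_{\omega'}}$ with respect to $p_x$ is $-\ln p_{x|x_{\omega'}}$. So its **windowed derivative**, the rate at which it would change if only the subsystems in $\omega'$ moved, is

$$
\frac{d^{\omega'}}{dt}S^{X_\omega|X_{\omega'}}=-\sum_{x,x'\in X_\omega}K^{x'}_x(\omega')\,p_{x'}\ln p_{x|x_{\omega'}} . \tag{3}
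$$

This is Eq. (13) of [4].

Throughout, terms with a zero prefactor are omitted, $\ln 0=-\infty$, and $\ln(u/0)=+\infty$ for $u>0$. A distribution conditioned on a state of probability zero may be chosen arbitrarily.

*EP bounds from a single logarithm.—* The main result of [4], its Eq. (15), is that for any communities $\omega'\subset\omega$ and any distribution $p$,

$$
\boxed{\;\dot\sigma^{\omega}=\dot\sigma^{\omega'}+\dot\sigma_{\omega\setminus\omega';\omega}+\frac{d^{\omega'}}{dt}S^{X_\omega|X_{\omega'}},\quad\text{with all three terms non-negative.}\;} \tag{4}
$$

The complete proof is in Appendix A. It also gives a formula for the last term. Write a state of $\omega$ as $x=(y,z)$, where $y=x_{\omega'}$ and $z=x_{\omega\setminus\omega'}$. Let $k$ be $K(\omega')$ regarded as a rate matrix on $X_{\omega'}$. Then

$$
\frac{d^{\omega'}}{dt}S^{X_\omega|X_{\omega'}}=\sum_{y\ne y'}k^{y'}_y\,p_{y'}\,D\big(p_{Z|y'}\,\big\|\,p_{Z|y}\big), \tag{5}
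$$

where the sum is over ordered pairs and $D(u\|v):=\sum_j u_j\ln(u_j/v_j)$.

Intuitively, a jump $y'\to y$ neither consults nor changes $z$. Just after the jump, $z$ is therefore still distributed as $p_{Z|y'}$, whereas the distribution that goes with the new state is $p_{Z|y}$. Each jump dissipates the relative entropy between the two.

Taking $\omega=\mathcal N$ makes Eq. (5) a lower bound on the global EP rate. For a stationary bipartite system this is the learning-rate bound of [3]. The refined bounds in [4] come from applying Eq. (4) repeatedly, sometimes after setting some of the $K(i)$ to zero. Appendix A assumes no irreducibility, so it covers those applications too.

Eq. (5) also says when the bound is nontrivial. It vanishes if and only if $p_{Z|y'}=p_{Z|y}$ for every jump with $k^{y'}_yp_{y'}>0$. In particular, suppose that every $p_y$ is positive and that the transition graph of $k$ is connected. Then the bound is strictly positive if and only if $X_{\omega'}$ and $X_{\omega\setminus\omega'}$ are statistically dependent.

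*Example.—* Let $\omega'$ consist of a signal bit $y$ that flips at rate $\gamma>0$. Let $\omega$ also contain a sensor bit $z$, which flips into agreement with $y$ at rate $a$ and out of agreement at rate $b$, where $a>b>0$. Suppose that $y$ is uniform and that, given either value of $y$, the sensor is wrong with probability $\epsilon\in(0,1)$. Then $\dot\sigma^{\omega'}=0$, and Eqs. (4) and (5) give

$$
\dot\sigma^\omega=\big[a\epsilon-b(1-\epsilon)\big]\ln\frac{a\epsilon}{b(1-\epsilon)}+\gamma(1-2\epsilon)\ln\frac{1-\epsilon}{\epsilon}. \tag{6}
$$

At a given $\epsilon\neq 1/2$, the second term is positive however the sensor's rates are chosen.

As a check, in the stationary state $a\epsilon-b(1-\epsilon)=\gamma(1-2\epsilon)$. Eq. (6) then reduces to $\gamma(1-2\epsilon)\ln(a/b)$, which is the entropy flow rate.

*Discussion.—* The ingredients of the proof are standard. Apart from the splitting in [7, 8], it uses only Gibbs' inequality [9], rederived below in one line, and the familiar way of writing an information flow as a sum over jumps [1–3]. What I add is the observation that for a community these fit together through Eq. (5) to prove all of Eq. (4).

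The saving comes from never separating EP into entropy change and entropy flow. After that separation, the flow has to be transferred between state spaces, and the entropy derivative needs a dynamical argument for its sign. If the flux ratio is kept whole, neither task arises.

## Appendix A: Proof of Eqs. (4) and (5)

A jump in $X_\omega$ changes $y$ or $z$ but not both, and its reverse is of the same kind. The jumps that change $z$ are exactly those of $K(\omega\setminus\omega')$, so they contribute $\dot\sigma_{\omega\setminus\omega';\omega}$ to $\dot\sigma^\omega$. Since $\omega'$ is a community, a jump $(y',z)\to(y,z)$ has rate $k^{y'}_y$ whatever $z$ is. Writing $p_{y,z}=p_y\,p_{z|y}$ in Eq. (2) therefore gives

$$
\dot\sigma^\omega=\dot\sigma_{\omega\setminus\omega';\omega}+\sum_{y\ne y'}\sum_z k^{y'}_y\,p_{y'}\,p_{z|y'}\left[\ln\frac{k^{y'}_y\,p_{y'}}{k^{y}_{y'}\,p_{y}}+\ln\frac{p_{z|y'}}{p_{z|y}}\right]. \tag{A1}
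$$

Carry out the sum over $z$. The first logarithm yields $\dot\sigma^{\omega'}$, and the second yields the right-hand side of Eq. (5). By normalization, $\sum_{y:\,y\ne y'}k^{y'}_y=-k^{y'}_{y'}$, so this second contribution also equals

$$
\sum_{y\ne y'}\sum_z k^{y'}_y\,p_{y',z}\big[\ln p_{z|y'}-\ln p_{z|y}\big]=-\sum_{y,y',z}k^{y'}_y\,p_{y',z}\ln p_{z|y}, \tag{A2}
$$

which is the windowed derivative in Eq. (3). This proves both identities.

For the signs, recall that $u\ln(u/v)\ge u-v$ for $u,v\geq0$, with equality only when $u=v$. So $D(u\|v)\ge0$ for any two non-negative arrays with the same total, with equality only when they coincide. This applies to the two conditional distributions in each term of Eq. (5). It also applies to Eq. (2), where the forward and reverse fluxes have the same total, as exchanging $x$ and $x'$ shows. Hence all three terms in Eq. (4) are non-negative. ∎

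Vanishing rates or probabilities require no change to this argument. In every retained term of Eq. (A1) both numerators are positive, so both logarithms lie in $(-\infty,+\infty]$. In Eq. (A2) the retained terms have $p_{y',z}>0$, so $\ln p_{z|y'}$, the only quantity being regrouped, is finite. Thus $\infty-\infty$ never occurs, and Eqs. (4) and (5) hold in $[0,+\infty]$.
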